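# Instance-optimal estimation of distances between Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The bisimulation metric compares two Markov chains through the cheapest way of running them side by side. Calo et al. (2025) showed that it can be estimated from sampled transitions, with a sample size cubic in the number of states and quadratic in the effective horizon $H$. We study the sample complexity of each chain separately. To a chain $M$ we attach a number $\Phi(M)$, built from the times that two copies of $M$ need to coalesce. With $K$ samples, the plug-in estimator has leading error $\widetilde O((\Phi(M_{\mathcal X})+\Phi(M_{\mathcal Y}))/\sqrt K)$, whether the samples are independent or come from whole trajectories. Conversely, for every $M$ and every $K$ above an explicit threshold, no estimator that observes trajectories improves on this rate near $M$ by more than logarithmic factors. We also prove that $\widetilde O(|\mathcal X||\mathcal Y|H^{3/2}/\varepsilon^2)$ samples suffice for every pair of chains. This bound is linear in the size of the larger state space.

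## 1 Introduction

Choosing a model for a dynamical system, or compressing a large system into a small one, requires a measure of how far apart two random processes are. When the processes are known only through data, one needs to know how much data the comparison takes. The answer should depend on the processes. A chain that quickly forgets a wrong step should be easier to handle than one in which a single transition decides the future. This paper identifies the quantity that governs the answer.

The distance we study is the *bisimulation metric* (Desharnais et al., 1999; Ferns et al., 2004), which Calo et al. (2024) identified with the bicausal optimal transport cost. Calo et al. (2025) gave a stochastic primal-dual method, SOMCOT, for estimating it. Consider chains with $n$ and $m$ states, a discount factor $\gamma$, and the horizon $H=1/(1-\gamma)$. Their main theorem states that
$$
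K=O\!\left(\frac{H^2\big(nm(n+m)+(n+m)\log(1/\delta)\big)}{\varepsilon^2}\right)\tag{1}
$$
independent samples from the occupancy measure of each chain give accuracy $\varepsilon$ with probability $1-\delta$.

We strengthen this theorem in three ways.

- **A bound for each chain.** Theorem 1 replaces the leading factor $H^2nm(n+m)$ by $\Phi(M_{\mathcal X})^2+\Phi(M_{\mathcal Y})^2$, up to a logarithm. It holds for all costs at once, and also for dependent samples taken from trajectories. For the lazy walk on a hypercube, for example, $\Phi^2=O(n\log^3n)$ at every discount factor.
- **A matching lower bound for each chain.** Theorem 2 shows that $\Phi(M)/\sqrt K$ is the local minimax rate for comparing $M$ with other chains from trajectory data, up to logarithms and above an explicit sample size. No mixing, reversibility or sparsity is assumed. For independent samples the same conclusion holds under one further condition, which cannot simply be dropped.
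- **A bound linear in the larger state space.** Theorem 3 shows that $\widetilde O(nmH^{3/2}/\varepsilon^2)$ samples always suffice. It is never worse than (1) by more than a constant, and it saves a factor $(n+m)\sqrt H$ up to logarithms.

When the kernels are known, the distance can be computed by dynamic or linear programming (Moulos, 2021; O'Connor et al., 2022; Calo et al., 2024). Replacing the kernels by empirical ones goes back to Ferns et al. (2006). Tao et al. (2025) analyze that approach with a simulator, using order $n^2$ samples per state. Calo et al. (2026) use SOMCOT as a subroutine for fitting a small chain to a large one, which is the regime $m\ll n$ of Theorem 3.

The closest results on instance optimality concern a single distribution. Jiao et al. (2018) characterize the difficulty of estimating the $\ell_1$ distance to a given distribution. Feldman et al. (2024) use tree embeddings to learn a distribution in Wasserstein distance at an instance-optimal rate, and our neighborhoods are modeled on theirs. Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), with priors whose mean absolute values differ by a large factor, as in tolerant testing (Canonne et al., 2022). Theorem 3 is a dynamic form of the principle that empirical transport costs adapt to the simpler marginal (Hundrieser et al., 2024). In our setting, both the relevant metric and the distribution of the visited states depend on the unknown kernel.

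Section 2 sets up the problem, and Section 3 defines $\Phi$ and the estimator. Section 4 states the theorems and the main lemmas, and Section 5 discusses their limits. The appendices contain the proofs.

**Notation.** The letter $C$ denotes a universal constant that may change between occurrences. We write $\mathbf 1_A$ for an indicator and $\mathbf 1_z$ for a point mass. For a distribution $p$, $p_A$ is its conditional distribution on $A$. Row $x$ of a kernel $P$ is $P_x$, and $Pu(x)=\langle P_x,u\rangle$. We set $(f\oplus g)(x,y)=f(x)+g(y)$, $L=\log(8nm/\delta)$ and $\ell=\log(2nH)$.

## 2 Preliminaries

Let $M_{\mathcal X}=(\mathcal X,P,x_0)$ and $M_{\mathcal Y}=(\mathcal Y,Q,y_0)$ be Markov chains with $n$ and $m$ states, and let $c:\mathcal X\times\mathcal Y\to[0,1]$. A coupling is *bicausal* if, given the joint past, the next states have marginal laws $P_{X_t}$ and $Q_{Y_t}$. The distance is
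$$
d_c(M_{\mathcal X},M_{\mathcal Y})=(1-\gamma)\inf_{\text{bicausal}}\mathbb E\sum_{t\ge0}\gamma^tc(X_t,Y_t).
$$
This is the normalization in which (1) is stated. For two chains on the same space, $d_{\neq}$ denotes the distance for the cost $\mathbf 1_{x\ne y}$.

Let $\mathrm{OT}_W(p,q)$ be the minimum of $\langle\pi,W\rangle$ over couplings $\pi$ of $p$ and $q$. The Bellman operator
$$
\mathcal T_{P,Q}W(x,y)=c(x,y)+\gamma\,\mathrm{OT}_W(P_x,Q_y)
$$
is a monotone $\gamma$-contraction. Its fixed point $V$ takes values in $[0,H]$, and $d_c=V(x_0,y_0)/H$ (Moulos, 2021; Calo et al., 2024). By monotonicity, $\mathcal TW\le W$ implies $V\le W$, and $\mathcal TW\ge W$ implies $V\ge W$. Since couplings have fixed marginals,
$$
\mathcal T_{P,Q}(W+f\oplus g)=\mathcal T_{P,Q}W+\gamma\,(Pf\oplus Qg).\tag{2}
$$

The *occupancy measure* of a chain is $\nu(x)=(1-\gamma)\sum_t\gamma^t\,\mathbb P[X_t=x]$. An *episode* consists of the transitions $(X_t,X_{t+1})$ for $0\le t\le G$, where $G$ is independent of the chain and $\mathbb P[G=t]=(1-\gamma)\gamma^t$. We write $h(x)$ for the probability that an episode contains a transition out of $x$. We consider two sampling models.

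- **Independent model.** We observe $K$ independent transitions with law $\nu(x)P_x(x')$. This is the model of Calo et al. (2025), who generate each sample as the last transition of a new episode.
- **Episodic model.** We observe $K/H$ whole independent episodes, where $K/H$ is an integer. They contain $K$ transitions in expectation.

## 3 The complexity of a sample stream

### 3.1 A complexity measure for Markov chains

Fix a chain $M=(\mathcal X,P,x_0)$, and let $D$ be the fixed point of $\mathcal T_{P,P}$ for the cost $\mathbf 1_{x\ne y}$. Thus $D(x,z)$ is the least expected discounted time that copies started from $x$ and $z$ spend apart. Value iteration from zero preserves pseudometrics, so $D$ is a metric with off-diagonal values in $[1,H]$.

Put $\rho=\gamma D$. For a vector $\xi$ whose entries sum to zero, define
$$
\|\xi\|=\max\{\langle\xi,f\rangle: f\text{ is 1-Lipschitz for }\rho\}.
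$$
By Kantorovich duality, $\|p-q\|=\mathrm{OT}_\rho(p,q)\le H$, and
$$
D(x,z)=\mathbf 1_{x\ne z}+\|P_x-P_z\|.\tag{3}
$$

This metric controls every comparison that involves $M$. For any second chain and any cost in $[0,1]$,
$$
|V(x,y)-V(z,y)|\le D(x,z),\qquad \gamma\,|\mathrm{OT}_V(p,q)-\mathrm{OT}_V(p',q)|\le\|p-p'\|.\tag{4}
$$
Indeed, a function $W$ that satisfies the first inequality satisfies the second, by gluing couplings. Then $\mathcal TW$ satisfies the first by (3). Iterating from $W=0$ proves (4).

Call a random vector $\xi$ *$p$-dominated* if $\mathbb E\langle\xi,f\rangle^2\le\mathrm{Var}_p(f)$ for all $f$. Such a vector almost surely sums to zero and vanishes outside the support of $p$. The main example is $\sqrt N(\widehat p_N-p)$, where $\widehat p_N$ is the empirical distribution of $N$ samples. Define
$$
\phi(x)=\sup\big\{(\mathbb E\|\xi\|^2)^{1/2}:\xi\text{ is }P_x\text{-dominated}\big\},
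\qquad
\Phi(M)=\sum_x\sqrt{\nu(x)}\,\phi(x).
$$
We also use the single-sample quantities
$$
\sigma(x)^2=\sum_zP_x(z)\|\mathbf 1_z-P_x\|^2,\qquad \Sigma(M)^2=\sum_x\nu(x)\sigma(x)^2 .
$$

**Proposition 1.** *Let $M$ have $n$ states and $E$ nonzero transition probabilities.*

1. *We have $\sigma(x)\le\min\{\phi(x),H\}$, $\phi(x)\le H\sqrt n$ and $\Phi^2\le E\,\Sigma^2$.*
2. *We have $\Sigma^2\le H^{3/2}\sqrt{\min\{2n,H\}}$ and $\sum_x\nu(x)\phi(x)^2\le CnH^{3/2}\log(2H)$.*
3. *If $G_x$ is a centered Gaussian vector with covariance $\mathrm{diag}(P_x)-P_xP_x^{\top}$, then $\mathbb E\|G_x\|\le\phi(x)\le C\ell^3\,\mathbb E\|G_x\|$.*

By part 3, $\Phi$ can be evaluated up to logarithms by averaging the values of random transport problems. The following examples show its range.

- If every two rows have overlap at least $\alpha$, then $D\le1/\alpha$ and $\Phi^2\le E/\alpha^2$.
- For the lazy walk on $\{0,1\}^k$, resampling the same coordinate with the same bit shows that $D\le k$ on neighbors. Hence $\Phi^2=O(n\log^3n)$.
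- If all rows are uniform, $n\ge2$ and $\gamma\ge1/2$, then $D$ is the discrete metric and $\Phi^2\asymp n^2$.

### 3.2 The plug-in estimator

Let $\widehat P_x$ be the empirical distribution of the observed successors of $x$, chosen arbitrarily if there are none. Define $\widehat Q$ in the same way, and let $\widehat M_{\mathcal X},\widehat M_{\mathcal Y}$ be the resulting chains. The estimator is
$$
\widehat d_c=d_c(\widehat M_{\mathcal X},\widehat M_{\mathcal Y}).
$$
Each sample updates one counter, and the linear program of Calo et al. (2024) is solved once at the end. The estimator has no tuning parameters and does not use $\Phi$.

## 4 Analysis

Our first result bounds the error in terms of the two chains at hand.

**Theorem 1.** *In either sampling model, with probability at least $1-\delta$, simultaneously for all costs with values in $[0,1]$,*
$$
|\widehat d_c-d_c(M_{\mathcal X},M_{\mathcal Y})|\le C\left(\big(\Phi(M_{\mathcal X})+\Phi(M_{\mathcal Y})\big)\sqrt{\frac LK}+\frac{(n+m)HL}{K}\right).
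$$

For the converse, let $\mathcal N_K(M)$ be the set of chains $M'=(\mathcal X,P',x_0)$ such that
$$
\tfrac12P\le P'\le2P\ \text{ entrywise},\qquad \sum_x\nu(x)\,\chi^2(P'_x\,\|\,P_x)\le\frac{n^2}K,\qquad \Phi(M')\le7\,\Phi(M).
$$

**Theorem 2.** *Let $M$ be any chain with $\Phi(M)>0$. Suppose that one of the following holds.*

*(a) The model is episodic and $K\ge Cn^4H^4\ell^4/\Phi(M)^2$.*

*(b) The model is independent, $\Phi(M)\ge C\ell^6\sqrt n\,\Sigma(M)$, and $K$ is sufficiently large in terms of $M$ and $\gamma$.*

*Then for every estimator $\widetilde d$, even one that knows $M$, there is an $M'\in\mathcal N_K(M)$ such that, given samples from $M'$,*
$$
\mathbb P\left[\,|\widetilde d-d_{\neq}(M',M)|\ge\frac{\Phi(M)}{C\ell^6\sqrt K}\right]\ge\frac13 .
$$

For constant $\delta$ and $K$ as in (a), the second term in Theorem 1 is dominated by the first. The minimax error over $\mathcal N_K(M)$ therefore lies between $\Phi(M)/(C\ell^6\sqrt K)$ and $C\Phi(M)\sqrt{\ell/K}$. Inequality (9) below gives the same upper bound for every known second chain and every cost. So, up to logarithms, the hardest chain to compare with a neighbor of $M$ is $M$ itself. The condition in (b) asks that the effective out-degree $\Phi^2/(n\Sigma^2)$ be at least polylogarithmic.

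When the second chain is small, a different bound is available.

**Theorem 3.** *Let $m\le n$, and fix a cost with values in $[0,1]$. In either sampling model, $|\widehat d_c-d_c(M_{\mathcal X},M_{\mathcal Y})|\le\varepsilon$ with probability at least $1-\delta$, provided that*
$$
K\ge\frac{C\,nH^{3/2}}{\varepsilon^2}\Big(m\log(2H)+\sqrt{\min\{m,H\}}\;L\Big).
$$

The difficulty in both upper bounds is that one-step errors accumulate along the empirical chain, whose occupancy measure depends on the data. The next lemma transfers this sum to the true chain. It needs only one scalar inequality per state, so the rows themselves need not be learned.

**Lemma 1.** *Let $b:\mathcal X\to[0,\infty)$, and let $u$ be the unique solution of $u=\min\{1,b+\gamma Pu\}$. Suppose that a kernel $P'$ and a function $\Delta\le2$ satisfy, whenever $b(x)<1$,*
$$
\langle P'_x,\log(1+u)\rangle\le\log(1+Pu(x))+b(x)/4\tag{5}
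$$
*and $\Delta(x)\le b(x)+\gamma P'\Delta(x)$. Then, for every $\mathcal B\subseteq\mathcal X$,*
$$
\Delta(x_0)\le4H\sum_{x\notin\mathcal B}\nu(x)b(x)+4\sum_{x\in\mathcal B}h(x).
$$

The lower bound rests on two structural facts. The first is that, near $M$, the distance is equivalent to a norm.

**Lemma 2.** *Let $M'=(\mathcal X,P',x_0)$, and suppose that $\eta(x)=\|P'_x-P_x\|\le1/4$ for all $x$. Then*
$$
\tfrac12\langle\nu,\eta\rangle\le d_{\neq}(M',M)\le2\langle\nu,\eta\rangle,
$$
*and the metric $D'$ of $M'$ satisfies $D'\le2D$.*

The second is that this norm resembles $\ell_1$ along a family of disjointly supported directions that carries a polylogarithmic share of $\phi$.

**Lemma 3.** *Let $p=P_x$ and $\kappa=256\log_2(2n)$. There are a number $r\in[0,H]$ and pairwise disjoint sets $A_1,B_1,A_2,B_2,\dots$ of positive $p$-mass (possibly none) with the following properties. With $w_i=\min\{p(A_i),p(B_i)\}$, we have $r\sum_i\sqrt{w_i}\ge\phi(x)/(C\ell^2)$. For all real $s_i$,*
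$$
\frac r\kappa\sum_i|s_i|\le\Big\|\sum_is_i(p_{A_i}-p_{B_i})\Big\|\le r\sum_i|s_i|.\tag{6}
$$

We perturb the kernel along these directions according to two priors with many equal moments. The data cannot distinguish the priors, although the distances they produce are well separated.

## 5 Discussion

Our results express the statistical cost of comparing a chain with others through its coalescence metric. The optimality statement concerns the worst second chain and the worst cost. The exact rate for a given triple $(M_{\mathcal X},M_{\mathcal Y},c)$ remains open, as do the sharp logarithmic factors and the rate below the threshold in Theorem 2(a). We do not prove that the horizon exponent in Theorem 3 is optimal.

Some condition is needed in Theorem 2(b). Let $\gamma\ge1/2$, and consider the two-state chain that moves from $x_0$ to an absorbing state with probability $q=1/H$. Here $\Phi\asymp\sqrt H$. However, $\nu(x_0)=1/(1+\gamma Hq)$, so the fraction of independent samples that start at $x_0$ determines $Hq$, and hence the distance, to within $O(K^{-1/2})$. Independent occupancy samples thus carry information beyond their transitions. It would be interesting to find an estimator that uses it optimally for every sparse chain.

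## A Properties of the complexity measure

We use the following consequence of Minkowski's inequality. Let $p=P_x$ and $a_j\ge0$. If $\|\xi\|\le\sum_ja_j|\langle\xi,f_j\rangle|$ for every zero-sum $\xi$ carried by the support of $p$, then
$$
\phi(x)\le\sum_ja_j\sqrt{\mathrm{Var}_p(f_j)}.\tag{7}
$$

### A.1 Proof of Lemma 3

We may assume $n\ge2$. Theorem 1.1 of Mendel and Naor (2007) states that, for $\alpha\in(0,1)$, every $k$-point metric space has a subset of at least $k^{1-\alpha}$ points that is equivalent to an ultrametric with distortion at most $128/\alpha$.

Apply this repeatedly with $\alpha=1/\log_2(2n)$, each time removing at least half of the remaining points. This partitions the support of $p$ into at most $\log_2(2n)$ parts. After rounding distances up to powers of two, each part $U$ carries an ultrametric with $\rho\le\rho_U\le\kappa\rho$.

Let $\xi$ be as in (7). For a power of two $R$, put $\xi^{U,R}=\sum_A\xi(A)p_A$, where $A$ ranges over the closed $\rho_U$-balls of radius $R$. These balls partition $U$. The vector $\xi^{U,R}$ is the restriction of $\xi$ to $U$ when $R<\gamma$, and it equals $\xi(U)p_U$ when $R\ge\kappa\gamma H$. Writing $U_1$ for the heaviest part, we obtain
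$$
\xi=\sum_{U\ne U_1}\xi(U)(p_U-p_{U_1})+\sum_U\sum_R\big(\xi^{U,R/2}-\xi^{U,R}\big).
$$
This sum has $O(\ell^2)$ terms. To each term we attach a family satisfying (6), such that the term contributes at most $2r\sum_i\sqrt{w_i}$ to (7). The best of these families then proves the lemma.

For a term of the first kind, take the single pair $(U,U_1)$ and $r=\|p_U-p_{U_1}\|$. The contribution is at most $r\sqrt{p(U)}$.

For a term of the second kind, take $r=\min\{R,H\}$. Each ball $A$ of radius $R$ splits into balls $A^1,A^2,\dots$ of radius $R/2$, which we list by decreasing mass. On $A$ the term equals
$$
\sum_{j\ge2}\langle\xi,f_j\rangle(p_{A^j}-p_{A^1}),\qquad f_j=\mathbf 1_{A^j}-\frac{p(A^j)}{p(A)}\mathbf 1_A ,
$$
because $\sum_{j\ge1}f_j=0$. We have $\mathrm{Var}_p(f_j)\le p(A^j)$ and $\|p_{A^j}-p_{A^1}\|\le r$. So $A$ contributes at most
$$
r\sum_{j\ge2}\sqrt{p(A^j)}\le2r\sum_{i\ge1}\sqrt{p(A^{2i})}.
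$$

Take all the pairs $(A^{2i-1},A^{2i})$, over all $A$. The upper bound in (6) is the triangle inequality. Distinct balls of radius $R/2$ are at $\rho$-distance at least $R/\kappa$. Hence the function equal to $\mathrm{sign}(s_i)\,r/(2\kappa)$ on $A_i$, and to its negative on $B_i$, is 1-Lipschitz. It extends to a 1-Lipschitz function on $\mathcal X$, which gives the lower bound. ∎

### A.2 Proof of Proposition 1

**Part 1.** For $Z\sim P_x$, the vector $\mathbf 1_Z-P_x$ is $P_x$-dominated and has norm at most $H$. Thus $\sigma\le\min\{\phi,H\}$. Applying (7) to $\xi=\sum_z\xi(z)(\mathbf 1_z-P_x)$ gives
$$
\phi(x)\le\sum_z\sqrt{P_x(z)}\,\|\mathbf 1_z-P_x\|\le|\mathrm{supp}\,P_x|^{1/2}\sigma(x).
$$
The remaining claims follow from this and the Cauchy–Schwarz inequality.

**Part 2.** Let $\Gamma(x,y)=\langle P_x\otimes P_y,\rho\rangle-\|P_x-P_y\|\in[0,H]$ be the saving of the optimal coupling over the independent one. Write $\overline D(\alpha)=\langle\alpha\otimes\alpha,D\rangle$. Using (3) and $\gamma\nu P\le\nu$, we get an inequality in the spirit of Kac's return-time formula:
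$$
\sum_{x,y}\nu(x)\nu(y)\Gamma(x,y)\le\gamma\overline D(\nu P)-\overline D(\nu)+1\le(\gamma-\gamma^2)H+1\le2.\tag{8}
$$
We have $\sigma(x)^2\le H\,\Gamma(x,x)\le H^{3/2}\sqrt{\Gamma(x,x)}$. The diagonal terms of (8) and Cauchy–Schwarz give $\Sigma^2\le H^{3/2}\sqrt{2n}$. Also $\Sigma^2\le H^2$, which proves the first claim.

Next put $\mu_x(z,z')=\min\{P_x(z),P_x(z')\}$ and $\mu=\sum_x\nu(x)\mu_x$. In the coupling $P_x\otimes P_y$, move mass $\mu_x(z,z')\mu_y(z,z')$ from each $(z,z')$ to $(z,z)$. This much mass is available, and both marginals are preserved because the amount is symmetric in $z$ and $z'$. Therefore $\Gamma(x,y)\ge\sum_{z,z'}\rho\,\mu_x\mu_y$, and (8) gives $\sum_{z,z'}\rho\mu^2\le2$. By Cauchy–Schwarz,
$$
\sum_{z,z'}\mu\rho^2\le\Big(2\sum_{z,z'}\rho^3\Big)^{1/2}\le\sqrt2\,nH^{3/2}.
$$

Fix $p=P_x$ and again write $\xi=\sum_z\xi(z)(\mathbf 1_z-p)$. The atoms with $p(z)\le1/(n\sqrt H)$ satisfy $\sum\sqrt{p(z)}\le\sqrt nH^{-1/4}$, and so do the atoms with $p(z)>\sqrt H/n$. Together they contribute at most $2\sqrt nH^{3/4}$ to (7).

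Split the other atoms into at most $\lceil\log_2H\rceil$ classes, within which masses differ by a factor of at most two. The part of the sum indexed by a class $A$ is $\sum_{z\in A}\xi(z)(\mathbf 1_z-p_A)+\xi(A)(p_A-p)$. By Cauchy–Schwarz and Jensen's inequality,
$$
\Big(\sum_{z\in A}\sqrt{p(z)}\,\|\mathbf 1_z-p_A\|\Big)^2\le|A|\sum_{z,z'\in A}p(z)p_A(z')\rho^2\le4\sum_{z,z'\in A}\mu_x\rho^2,
$$
$$
p(A)\|p_A-p\|^2\le\sum_{z\in A}\sum_{z'}p(z)p(z')\rho^2\le\sum_{z\in A}\sum_{z'}\mu_x\rho^2 .
$$
Summing over the classes gives
$$
\phi(x)\le2\sqrt nH^{3/4}+3\Big(\lceil\log_2H\rceil\sum_{z,z'}\mu_x\rho^2\Big)^{1/2}.
$$
Squaring and averaging over $\nu$ proves the second claim.

**Part 3.** The vector $G_x$ is $P_x$-dominated, which gives the first inequality. It is the standard Gaussian vector in the space of zero-sum vectors on the support of $p=P_x$, with inner product $\sum_z\xi(z)\xi'(z)/p(z)$. In this space the vectors $p_{A_i}-p_{B_i}$ of Lemma 3 are orthogonal and have squared length at most $2/w_i$. Projecting $G_x$ onto their span, Jensen's inequality and (6) give
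$$
\mathbb E\|G_x\|\ge\frac r\kappa\sum_i\sqrt{w_i/\pi}\ge\frac{\phi(x)}{C\ell^3}.\qquad∎
$$

## B Analysis of the estimator

### B.1 Proof of Lemma 1

The equation for $u$ is a contraction, and its solution lies in $[0,1]$. Put $w=4\log(1+u)$. Suppose that $a=\max(\Delta-w)$ is positive and attained at $x$. Then $w(x)<2<4\log2$, so $u(x)<1$. Consequently $u(x)=b(x)+\gamma Pu(x)$ and $b(x)<1$. By concavity,
$$
\gamma\log(1+Pu(x))\le\log(1+\gamma Pu(x))\le\log(1+u(x))-b(x)/2 .
$$
Together with (5), this gives $b(x)+\gamma P'w(x)\le w(x)$. Hence $\Delta(x)\le w(x)+\gamma a$, a contradiction. So $\Delta\le w\le4u$.

Now iterate $u\le b+\gamma Pu$ until the chain first enters $\mathcal B$, and use $u\le1$ there. This gives $u(x_0)\le H\sum_{x\notin\mathcal B}\nu(x)b(x)+\sum_{x\in\mathcal B}h(x)$. ∎

### B.2 The number of samples from each state

In both models, we may generate the data by drawing for each state $x$ an infinite i.i.d. sequence from $P_x$, and using its entries in order as the observed successors of $x$. Then $\widehat P_x$ is the empirical distribution of the first $N_x$ entries, where $N_x$ is random. Throughout this appendix, set
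$$
\mathcal B=\{x:h(x)<16HL/K\},\qquad k_x=K\nu(x)/8 .
$$

**Lemma 4.** *In either model, $\mathbb P[N_x<k_x]\le e^{-L}$ for every $x\notin\mathcal B$.*

*Proof.* An episode has on average $H\nu(x)$ transitions out of $x$. Given that it has at least one, their number is geometric on $\{1,2,\dots\}$, with mean $g=H\nu(x)/h(x)\in[1,H]$.

In the independent model, $N_x$ is binomial with mean $K\nu(x)\ge Kh(x)/H\ge16L$, and the Chernoff bound applies.

In the episodic model, each value of the geometric variable has probability at most $1/g$. So an episode has at least $g/2$ transitions out of $x$ with probability at least $h(x)/2$. By the Chernoff bound, there are at least $Kh(x)/(4H)$ such episodes, except with probability $e^{-L}$. In that case $N_x\ge K\nu(x)/8$. ∎

### B.3 Proof of Theorem 1

Let $\omega=\sigma+\phi/\sqrt L$, so that $\omega\le2\phi$. Set $b=1$ on $\mathcal B$. Outside $\mathcal B$, set
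$$
Hb(x)=C\big(\omega(x)\sqrt{L/k_x}+HL/k_x\big)
$$
with a sufficiently large constant $C\ge4$.

For each $x\notin\mathcal B$, apply Lemma 4, Lemma 5(i) with $\psi=1+u$, and Lemma 5(ii) with $\xi(z)=\mathbf 1_z-P_x$. Except with probability $3ne^{-L}$, all these states satisfy $\|\widehat P_x-P_x\|\le Hb(x)$ and satisfy (5) with $P'=\widehat P$.

On this event, take any second chain $M''$, with kernel $Q''$, and any cost. Let $V$ and $\widehat V$ be the fixed points of $\mathcal T_{P,Q''}$ and $\widehat{\mathcal T}=\mathcal T_{\widehat P,Q''}$. Put $\Delta(x)=\max_y|\widehat V-V|(x,y)/H\le1$. By monotonicity, (2) and (4),
$$
|\widehat V-V|(x,y)\le|\widehat{\mathcal T}\widehat V-\widehat{\mathcal T}V|(x,y)+|\widehat{\mathcal T}V-V|(x,y)\le\gamma H\widehat P\Delta(x)+\|\widehat P_x-P_x\|.
$$
Lemma 1 therefore gives, simultaneously for all $M''$ and $c$,
$$
|d_c(\widehat M_{\mathcal X},M'')-d_c(M_{\mathcal X},M'')|\le C\Big(\sqrt{\frac LK}\sum_x\sqrt{\nu(x)}\,\omega(x)+\frac{nHL}K\Big).\tag{9}
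$$
Use (9) with $M''=\widehat M_{\mathcal Y}$, and its counterpart for $\mathcal Y$ with $M''=M_{\mathcal X}$. The total failure probability is at most $3(n+m)e^{-L}\le\delta$. ∎

### B.4 Proof of Theorem 3

In this proof, $\|\cdot\|$, $\sigma$, $\phi$ and $\omega$ refer to $M_{\mathcal Y}$, while $\mathcal B$ and $k_x$ refer to $M_{\mathcal X}$. Set
$$
\Omega=H+\sum_y\nu_{\mathcal Y}(y)\omega(y)^2,\qquad\lambda=\sqrt{\frac{nL}{K\Omega}}.
$$
By Proposition 1, $L\Omega\le CH^{3/2}\big(m\log(2H)+\sqrt{\min\{m,H\}}\,L\big)$. So it suffices to bound the error by $C\lambda\Omega=C\sqrt{nL\Omega/K}$.

This is trivial if $\lambda>1/(9H)$, so assume $\lambda\le1/(9H)$. Then $nHL/K=\lambda^2H\Omega\le\lambda\Omega$. By (9) for $\mathcal Y$ and Cauchy–Schwarz, replacing $\widehat M_{\mathcal Y}$ by $M_{\mathcal Y}$ changes the estimate by at most $C\lambda\Omega$. It remains to compare the fixed point $V$ of $\mathcal T_{P,Q}$ with the fixed point $\widehat V$ of $\widehat{\mathcal T}=\mathcal T_{\widehat P,Q}$.

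**Step 1: one pair of states.** Fix $x\notin\mathcal B$ and $y$. Write $p=P_x$, $\widehat p=\widehat P_x$, $q=Q_y$ and
$$
o=\gamma\,\mathrm{OT}_V(p,q)=V(x,y)-c(x,y),\qquad t=\gamma V-o .
$$
Thus $t$ is a function on $\mathcal X\times\mathcal Y$ with $|t|\le H$. By transport duality,
$$
t=f\oplus g+s,\qquad\langle p,f\rangle=\langle q,g\rangle=0,\qquad s\ge0,
$$
where $s$ vanishes on the support of an optimal coupling $\pi^*$ of $p$ and $q$.

Choose the potentials to be conjugate, so that $f=\min_{y'}(t-g)$ and $g=\min_{x'}(t-f)$. Then $|f|,|g|\le H$ and $s\le3H$. By (4), $g$ is 1-Lipschitz for the metric $\rho$ of $M_{\mathcal Y}$, and $s$ is 2-Lipschitz in its second argument. In particular $|g(y')|\le\|\mathbf 1_{y'}-q\|$, so $\langle q,g^2\rangle\le\sigma(y)^2$.

Apply Lemma 5(i) to $\psi=1\pm\lambda f$, and use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$. On the resulting events and on $\{N_x\ge k_x\}$,
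$$
|\langle\widehat p,f\rangle|\le\lambda\langle\widehat p,f^2\rangle+\frac L{\lambda k_x}.
$$
We have $f^2\le3(t^2+g^2+s^2)$ and $3\lambda s^2\le s$. Every coupling $\pi$ of $\widehat p$ and $q$ has $\langle\pi,t-s\rangle=\langle\widehat p,f\rangle$, and therefore
$$
|\langle\pi,t-s\rangle|\le3\lambda\langle\pi,t^2\rangle+\langle\pi,s\rangle+3\lambda\sigma(y)^2+\frac L{\lambda k_x}.\tag{10}
$$

Next let $\xi(z)=\pi^*(\cdot\,|\,z)-q$. This is the conditional mean of $\mathbf 1_{Y'}-q$ given $X'=z$ under $\pi^*$. By Jensen's inequality, for $Z\sim p$ the centered vector $\xi(Z)$ is $q$-dominated and satisfies $\mathbb E\|\xi(Z)\|^2\le\sigma(y)^2$. A sum of $N$ independent copies divided by $\sqrt N$ is also $q$-dominated. So Lemma 5(ii) applies with $\phi(y)$ and $\sigma(y)$.

The coupling $\widehat p(z)\pi^*(y'|z)$ has zero $s$-cost. Correcting its second marginal gives
$$
\mathrm{OT}_s(\widehat p,q)\le2\Big\|\sum_z\widehat p(z)\xi(z)\Big\|\le C\Big(\omega(y)\sqrt{\frac L{k_x}}+\frac{HL}{k_x}\Big)\le C\Big(\lambda\omega(y)^2+\frac L{\lambda k_x}\Big).
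$$
Combine this with (10). With $a=C\big(\lambda\omega(y)^2+L/(\lambda k_x)\big)$, we obtain
$$
\langle\pi,t+3\lambda t^2\rangle\ge-a\ \text{ for all }\pi,\qquad\langle\pi,t-3\lambda t^2\rangle\le a\ \text{ for some }\pi,\tag{11}
$$
where $\pi$ ranges over couplings of $\widehat p$ and $q$.

**Step 2: absorbing the quadratic terms.** We use an exponential change of variable, which plays the role of the total-variance argument of Azar et al. (2013). Let $\theta=9\lambda\le1/H$ and $F_\pm(v)=\pm(e^{\pm\theta v}-1)/\theta$. Since $e^v\ge1+v+v^2/3$ on $[-1,1]$, (11) gives $\langle\pi,e^{\theta t}\rangle\ge1-\theta a$ for all $\pi$, and $\langle\pi,e^{-\theta t}\rangle\ge1-\theta a$ for some $\pi$. For the same couplings, respectively,
$$
\langle\pi,F_+(\gamma V)\rangle\ge F_+(o)-3a,\qquad\langle\pi,F_-(\gamma V)\rangle\le F_-(o)+a .
$$
The function $F_+$ is convex, $F_-$ is concave, and both vanish at zero. So $F_+(\gamma V)\le\gamma F_+(V)$ and $F_-(\gamma V)\ge\gamma F_-(V)$. On $[0,H]$ we have $F_+'\le1+2\theta H$ and $F_-'\ge1-\theta H$. As $V(x,y)=o+c(x,y)$, it follows that at $(x,y)$,
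$$
\widehat{\mathcal T}F_+(V)\ge F_+(V)-3a-2\theta H,\qquad\widehat{\mathcal T}F_-(V)\le F_-(V)+a+\theta H .
$$

**Step 3: propagation.** Both residuals are at most $Hb(x)+b_{\mathcal Y}(y)$, where
$$
b(x)=\frac{CL}{\lambda Hk_x}\ge\frac{4L}{k_x},\qquad b_{\mathcal Y}(y)=C\lambda\big(\omega(y)^2+H\big).
$$
Set $b=1$ on $\mathcal B$. As in Appendix B.3, Lemma 5(i) gives (5) for $P'=\widehat P$.

Let $u_{\mathcal Y}\ge0$ solve $u_{\mathcal Y}=b_{\mathcal Y}+\gamma Qu_{\mathcal Y}$, and put $W_\pm(x,y)=F_\pm(V(x,y))\mp u_{\mathcal Y}(y)$. By (2), for $x\notin\mathcal B$,
$$
\widehat{\mathcal T}W_+\ge W_+-Hb,\qquad\widehat{\mathcal T}W_-\le W_-+Hb .
$$
Also $W_+\le2H$ and $W_-\ge0$. By monotonicity and (2), both $\Delta=\max_y(W_+-\widehat V)/H$ and $\Delta=\max_y(\widehat V-W_-)/H$ then satisfy the hypotheses of Lemma 1. Since $F_-(V)\le V\le F_+(V)$,
$$
\frac{|\widehat V-V|(x_0,y_0)}H\le\langle\nu_{\mathcal Y},b_{\mathcal Y}\rangle+\frac{CnL}{\lambda K}+\frac{CnHL}K\le C\lambda\Omega .
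$$
We used at most $3m+2n+3nm\le8nm$ events, each of which fails with probability at most $e^{-L}$. ∎

## C The lower bound

### C.1 Proof of Lemma 2

Let $u$ solve $u=\eta+\gamma Pu$, so that $u(x_0)=H\langle\nu,\eta\rangle$. Put $W(x,y)=D(x,y)+u(y)$. For the cost $\mathbf 1_{x\ne y}$ and any $\alpha>0$, (2) gives
$$
\mathcal T_{P',P}(\alpha W)(x,y)=\mathbf 1_{x\ne y}+\alpha\|P'_x-P_y\|+\alpha\big(u(y)-\eta(y)\big).
$$
For $x=y$ this equals $\alpha W(x,y)$. For $x\ne y$, (3) and the triangle inequality show that $\mathcal T_{P',P}(\alpha W)-\alpha W$ lies within $\alpha/2$ of $1-\alpha$. This difference is nonnegative for $\alpha=1/2$ and nonpositive for $\alpha=2$. So the fixed point lies between $W/2$ and $2W$, which proves the first claim.

For $x\ne y$ we also have
$$
\mathcal T_{P',P'}(2D)(x,y)\le1+2\big(D(x,y)-1+\tfrac12\big)=2D(x,y),
$$
and $\mathcal T_{P',P'}(2D)$ vanishes on the diagonal. Hence $D'\le2D$. ∎

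### C.2 Proof of Theorem 2

All unprimed quantities refer to $M$. In both cases we may assume that $K$ satisfies the inequality in (a).

**Step 1: the perturbations.** For each state $x$, take $r_x$, $A_{x,i}$, $B_{x,i}$ and $w_{x,i}$ from Lemma 3. In this appendix, set
$$
\Lambda=\log(100n^2),\qquad\beta=nH^2\Lambda/K,\qquad k_x=64K\nu(x).
$$
Call $x$ *active* if $\nu(x)\ge\beta$. Keep only the indices $(x,i)$ for which $x$ is active and $K\nu(x)w_{x,i}\ge1$. For $t_{x,i}\in[-1,1]$, define
$$
P'_x=P_x+\sum_it_{x,i}\sqrt{\frac{w_{x,i}}{2k_x}}\,\big((P_x)_{A_{x,i}}-(P_x)_{B_{x,i}}\big).\tag{12}
$$
Each entry changes by a fraction of at most $1/\sqrt{128}$. Each of the at most $n^2$ indices contributes at most $1/(64K)$ to $\sum_x\nu(x)\chi^2(P'_x\|P_x)$. So $P'$ is a kernel that meets the first two conditions defining $\mathcal N_K(M)$. Moreover $\eta(x)\le H\sqrt{n/(128K\beta)}\le1/4$, so Lemma 2 applies.

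By Proposition 1 and the assumption on $K$,
$$
\sqrt\beta\sum_x\phi(x)\le n^2H^2\sqrt{\Lambda/K}\le\Phi/4 .\tag{13}
$$
Thus the active states carry at least three quarters of $\Phi$. The pairs discarded at active states contribute at most $n^2H/\sqrt K$ to $\sum_{x,i}r_x\sqrt{\nu(x)w_{x,i}}$. By Lemma 3 and the assumption on $K$, the remaining indices satisfy
$$
S:=\sum_{x,i}\nu(x)\,r_x\sqrt{\frac{w_{x,i}}{2k_x}}\ge\frac{\Phi}{C\ell^2\sqrt K}.
$$

**Step 2: separation.** Let $J=\lceil\log_2(100n^2)\rceil$ and $\tau=1/(4000\kappa J)$, and take the laws $\Pi_0,\Pi_1$ of Lemma 6. Under *prior $j$*, the $t_{x,i}$ are independent with law $\Pi_j$. Put
$$
\epsilon=200\tau^2S\ge\frac{\Phi}{C\ell^6\sqrt K}.
$$
By (6), Lemma 6 and Markov's inequality,
$$
\begin{aligned}
&\langle\nu,\eta\rangle\ge\tau S/(\kappa J)=20\epsilon&&\text{always under prior 1,}\\
&\langle\nu,\eta\rangle\le\epsilon&&\text{with probability at least }0.99\text{ under prior 0.}
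\end{aligned}\tag{14}
$$

In each model we will establish the following two statements.

- **(S)** With probability at least $0.98$ under each prior, $M'\in\mathcal N_K(M)$, and $d_{\neq}(M',M)$ is at least $9\epsilon$ under prior 1 and at most $4\epsilon$ under prior 0.
- **(T)** The laws of the data under the two priors are within $0.07$ in total variation.

These imply the theorem. Suppose that an estimator had error below $2\epsilon$ with probability above $2/3$ throughout $\mathcal N_K(M)$. By (S), the test $\{\widetilde d>7\epsilon\}$ would have error probabilities summing to at most $2/3+0.04$. By (T), this sum is at least $0.93$.

**Step 3: statement (S) in the episodic model.** By (14) and Lemma 2, it suffices to show that $\Phi(M')\le7\Phi$ with probability at least $0.99$ under each prior.

Fix a state $z$, and let $u$ be as in Lemma 1 for
$$
b(x)=(1-\gamma)\mathbf 1_{x=z}+\frac{16\Lambda}{k_x}\mathbf 1_{x\text{ active}}.
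$$
At inactive states, (5) is Jensen's inequality. At an active state put $p=P_x$, $f=\log(1+u)$ and $v=\mathrm{Var}_p(u)$. The second derivative of $\log(1+\cdot)$ is at most $-1/4$ on $[0,1]$, so $\langle p,f\rangle\le\log(1+Pu(x))-v/8$. Since the sets of Lemma 3 are disjoint,
$$
\sum_i\frac{w_{x,i}}2\langle p_{A_{x,i}}-p_{B_{x,i}},f\rangle^2\le\mathrm{Var}_p(f)\le v .
$$
The $t_{x,i}$ are centered and bounded by one. By Hoeffding's inequality, except with probability $e^{-\Lambda}$,
$$
\langle P'_x-p,f\rangle\le\sqrt{2\Lambda v/k_x}\le v/8+4\Lambda/k_x .
$$
So (5) holds for all $x$ and $z$ with probability at least $0.99$.

Apply Lemma 1 to the solution of $\Delta=(1-\gamma)\mathbf 1_z+\gamma P'\Delta$, with $\mathcal B=\emptyset$. Since $\Delta(x_0)=\nu'(z)$, we get
$$
\nu'(z)\le4\nu(z)+\beta\quad\text{for all }z.\tag{15}
$$
From $P'\le2P$ we have $\mathrm{Var}_{P'_x}\le2\,\mathrm{Var}_{P_x}$. Together with $D'\le2D$, this gives $\phi'\le2\sqrt2\,\phi$. By (13) and (15), $\Phi(M')\le2\sqrt2\,(2+\tfrac14)\Phi\le7\Phi$.

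**Step 4: statement (T) in the episodic model.** For each active $x$, draw a pool of $\mathrm{Poisson}(k_x)$ independent samples from $P'_x$. The counts in the sets $A_{x,i}$ and $B_{x,i}$ are independent Poisson variables, and they are sufficient for $t$.

The two counts with index $(x,i)$ depend only on $t_{x,i}$. Their likelihood ratio $R_t$ with respect to $t_{x,i}=0$ satisfies $\mathbb E_0[R_tR_{t'}]=e^{\theta tt'}$, where
$$
\theta=\frac{w_{x,i}}2\Big(\frac1{P_x(A_{x,i})}+\frac1{P_x(B_{x,i})}\Big)\le1 .
$$
By Lemma 6, the laws of the pools under the two priors are within $n^22^{-J}\le0.01$ in total variation.

The rows of inactive states are known. So the episodes can be simulated from the pools, unless a pool runs out. Under (15), an active state has $\nu'(x)\le5\nu(x)$. By the geometric law in the proof of Lemma 4, $N_x$ then has mean at most $5K\nu(x)$ and variance at most $10HK\nu(x)$. By Chebyshev's inequality, the probability that $N_x>32K\nu(x)$, or that the pool has fewer than $32K\nu(x)$ entries, is at most
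$$
\frac{10H}{729K\nu(x)}+\frac1{16K\nu(x)}\le\frac{0.02}n .
$$
Including the failure of (15), the simulation fails with probability at most $0.03$ under each prior. This proves (T), and with it case (a).

**Step 5: the independent model.** Here the starting states reveal $\nu'$, so we modify the perturbations to keep it fixed. Take $K$ so large that no index with $\nu(x)>0$ is discarded.

Let $\mathcal H$ be the space of arrays $\zeta(x,z)$ that have zero row sums and vanish where $\nu(x)P_x(z)=0$. Give it the Hilbert norm $|\zeta|^2=\sum\zeta(x,z)^2/(\nu(x)P_x(z))$. The array with rows $\sqrt K\nu(x)(P'_x-P_x)$ from (12) has the form $\zeta_t=\sum t_{x,i}e_{x,i}$. The $e_{x,i}\in\mathcal H$ are orthogonal, have length at most one, and do not depend on $K$.

Let $\mathsf P$ be the orthogonal projection onto the arrays with zero column sums, a subspace of codimension at most $n$. For states with $\nu(x)>0$, replace (12) by
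$$
P'_x=P_x+\frac{(\mathsf P\zeta_t)(x,\cdot)}{\sqrt K\,\nu(x)} .
$$
For large $K$, this is a kernel with $P/2\le P'\le2P$ and $\eta\le1/4$. Its weighted $\chi^2$ divergence is $|\mathsf P\zeta_t|^2/K\le n^2/K$. Since $\nu P'=\nu P$, the measure $\nu$ solves $\nu=(1-\gamma)\mathbf 1_{x_0}+\gamma\nu P'$, so $\nu'=\nu$. Hence $\Phi(M')\le2\sqrt2\,\Phi$ and $M'\in\mathcal N_K(M)$.

The removed part $\zeta'=(I-\mathsf P)\zeta_t$ satisfies $\mathbb E|\zeta'|^2\le\mathrm{tr}(I-\mathsf P)\le n$ under either prior. By Cauchy–Schwarz,
$$
\sum_x\|\zeta'(x,\cdot)\|\le\sum_{x,z}|\zeta'(x,z)|\,\|\mathbf 1_z-P_x\|\le|\zeta'|\,\Sigma .
$$
So, with probability at least $0.99$, the projection changes $\langle\nu,\eta\rangle$ by at most $10\sqrt n\,\Sigma/\sqrt K$. By the assumption in (b), this is at most $\epsilon$. Statement (S) now follows from (14) and Lemma 2.

A single sample has law $\nu(x)P_x(z)+(\mathsf P\zeta_t)(x,z)/\sqrt K$. The priors have finite support and do not depend on $K$. Expand the logarithms of the likelihood ratios of the $K$ samples to second order. By the central limit theorem and the law of large numbers, these ratios converge jointly in law to
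$$
\exp\big(\langle\mathsf P\zeta_t,G\rangle_{\mathcal H}-\tfrac12|\mathsf P\zeta_t|^2\big),
$$
where $G$ is standard Gaussian in $\mathcal H$. Their second moments $(1+|\mathsf P\zeta_t|^2/K)^K$ are bounded, so they are uniformly integrable. The total variation in (T) therefore converges to the total variation between the two laws of $\mathsf P\zeta_t+G$.

That observation can be simulated from $\zeta_t+G$ by applying $\mathsf P$ and adding an independent copy of $(I-\mathsf P)G$. The coordinates of $\zeta_t+G$ along the $e_{x,i}$ are independent and sufficient for $t$. They satisfy the hypothesis of Lemma 6 with $\theta=|e_{x,i}|^2$. So the limit is at most $n^22^{-J}\le0.01$, and (T) holds for large $K$. ∎

## D Technical lemmas

The first lemma combines standard martingale tools. For this use of reverse martingales, see Manole and Ramdas (2023).

**Lemma 5.** *Let $Z_1,Z_2,\dots$ be i.i.d. from a distribution $p$ on a finite set, with empirical distributions $\widehat p_N$, and let $k>0$. Each of the following holds for all $N\ge k$ simultaneously, with probability at least $1-e^{-L}$.*

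*(i) For a fixed positive function $\psi$, $\ \langle\widehat p_N,\log\psi\rangle\le\log\langle p,\psi\rangle+L/k$.*

*(ii) Let $\xi$ be a fixed map into a normed space, and let $\overline\xi_N=\frac1N\sum_{i\le N}\xi(Z_i)$. Suppose that $\|\xi\|\le H$, $\mathbb E\|\xi(Z_1)\|^2\le\sigma^2$, and $\mathbb E\|\overline\xi_N\|\le\phi/\sqrt N$ for all $N$. Then*
$$
\|\overline\xi_N\|\le C\Big(\frac{\phi+\sigma\sqrt L}{\sqrt k}+\frac{HL}k\Big).
$$

*Proof.* Part (i) is Ville's inequality for the mean-one martingale $\prod_{i\le N}\big(\psi(Z_i)/\langle p,\psi\rangle\big)$.

For (ii), we may round $k$ up to an integer. The $i$-th increment of the Doob martingale of $k\|\overline\xi_k\|$ is at most $\|\xi(Z_i)\|+\mathbb E\|\xi(Z_i)\|$ in absolute value. It is thus bounded by $2H$ and has conditional variance at most $4\sigma^2$. Since $e^v\le1+v+v^2$ for $|v|\le1$, for $0<\lambda\le1/(2H)$ we get
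$$
\mathbb E\exp\big(\lambda k\|\overline\xi_k\|\big)\le\exp\big(\lambda\sqrt k\,\phi+4\lambda^2k\sigma^2\big).
$$
The sample means form a reverse martingale, so $\exp(\lambda k\|\overline\xi_N\|)$, $N\ge k$, is a reverse submartingale. By Doob's maximal inequality, with probability at least $1-e^{-L}$,
$$
\sup_{N\ge k}\|\overline\xi_N\|\le\frac\phi{\sqrt k}+4\lambda\sigma^2+\frac L{\lambda k}.
$$
Take $\lambda=\min\{1/(2H),\sqrt{L/k}/\sigma\}$. ∎

**Lemma 6.** *Let $J\ge1$ be an integer and $0<\tau<1$. There are symmetric, finitely supported laws $\Pi_0,\Pi_1$ on $[-1,1]$ with the following properties.*

1. *Under $\Pi_1$, $|t|\ge\tau/J$ almost surely. Under $\Pi_0$, $\mathbb E|t|\le2\tau^2$.*
2. *Suppose that a family of laws has likelihood ratios $R_t$, with respect to a reference law, satisfying $\mathbb E_0[R_tR_{t'}]=e^{\theta tt'}$ for some $\theta\in[0,1]$. Then its mixtures over $\Pi_0$ and $\Pi_1$ are within $2^{-J}$ in total variation.*

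*Proof.* Lagrange interpolation gives coefficients $a_j$ such that $f(\tau^2)=\sum_{j=0}^Ja_jf(j^2)$ for every polynomial $f$ of degree at most $J$. They satisfy $\sum_ja_j=1$ and $a_0=\prod_{i=1}^J(1-\tau^2/i^2)>0$. For $j\ge1$,
$$
|a_j|=\frac{\tau^2}{j^2}\prod_{1\le i\le J,\ i\ne j}\frac{i^2-\tau^2}{|i^2-j^2|}\le\frac{\tau^2}{j^2}\cdot\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le\frac{2\tau^2}{j^2}.
$$
Let $Z=\sum_ja_j^+=1+\sum_ja_j^-\ge1$. Give $t$ an independent uniform sign, and let $|t|$ have law
$$
\frac1Z\sum_ja_j^+\,\mathbf 1_{j/J}\ \text{ under }\Pi_0,\qquad\frac1Z\Big(\mathbf 1_{\tau/J}+\sum_ja_j^-\,\mathbf 1_{j/J}\Big)\ \text{ under }\Pi_1 .
$$
The first property follows from $a_0>0$ and the bound on $|a_j|$.

By the interpolation identity and symmetry, the two laws have equal moments up to order $2J$. Their higher moments differ by at most one. Hence
$$
\mathbb E_0\Big(\int R_t\,d(\Pi_1-\Pi_0)\Big)^2=\sum_{j>2J}\frac{\theta^j}{j!}\Big(\int t^j\,d(\Pi_1-\Pi_0)\Big)^2\le\sum_{j>2J}\frac1{j!}\le4^{-J}.
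$$
The second property follows by Cauchy–Schwarz. ∎
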